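# Limits of the Bethe approximation for the non-Hermitian diluted Wishart ensemble

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine for which edge weights the cavity equations give the limiting spectrum of $F=(XY^\top+\omega YX^\top)/2d$, $|\omega|<1$, on all locally tree-like graphs of bounded mean-square degree. The weights $(x,y)$ are i.i.d. and standardized, with a bounded density and an exponential moment. The equations hold on all such graphs if and only if $(x,y)$ and $(y,x)$ have the same law up to a common sign. Our main result is the necessity of this symmetry. For every weight law without it, every aspect ratio $q<1$ ($q<2$ if $\omega\ne0$) and every sufficiently large connectivity $d$, we construct undirected graphs that are locally indistinguishable from Erdős–Rényi graphs, but whose spectrum stays away from the cavity prediction as $N\to\infty$. On Erdős–Rényi graphs themselves the prediction is correct for the same weights.

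## 1. Introduction

Sample covariance matrices have been studied as random objects since Wishart [1], and the Marčenko–Pastur law [2] describes their spectrum when the data matrix is dense. When the data are diluted, the matrix lives on a sparse bipartite graph and its spectrum is computed with the cavity method [3]. For Hermitian matrices this procedure rests on a theorem: the limiting spectrum depends only on the statistics of finite neighbourhoods [4].

Bouchaud and Potters [5] passed from one time series to the symmetrized cross-correlations of two, and Pérez Castillo [6] diluted their model. Guzmán-González and Pérez Castillo [7] then added an asymmetry parameter $\omega$ and derived cavity equations for the complex spectrum. Their derivation uses only that the graph looks locally like a tree, which is the Bethe approximation. They tested the equations on Erdős–Rényi graphs with Gaussian weights and proposed extending them to other degree and weight distributions.

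For non-Hermitian matrices, the cavity method [8, 9] exchanges the limit $N\to\infty$ with the removal of a regularizer. This exchange has been justified for directed Erdős–Rényi graphs [10], random regular digraphs [11], and asymptotically symmetric variance profiles with vanishing maximal variance [12]. It is known to fail for a Jordan block and for the Hatano–Nelson chain with open ends [13–15]. In those examples a preferred direction is written into the entries. The ensemble of Ref. [7] appears to have none: the graph is undirected, the weights are i.i.d., and each pair $(F_{ij},F_{ji})$ is exchangeable.

In this work we show that the Bethe approximation can fail nevertheless. If the two time series are not statistically interchangeable, fluctuations of the degrees drive a mean current through the graph, much as in a ratchet. At large connectivity, and in the range of $q$ given above, a rewiring that preserves all local statistics blocks this current and changes the spectrum. We also prove convergence theorems which show that both the asymmetry of the weights and the departure from the Erdős–Rényi graph are needed.

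Our approach uses the imaginary gauge field of Hatano and Nelson [13]. Minimizing a logarithmic potential over such fields is the idea behind the amoeba formulation of the skin effect [16]. Here the task is to show that zero field is not a minimizer, uniformly as the regularizer is removed. We do so by expanding around infinite connectivity, a regime used for Hermitian operators on random trees in Ref. [17]. The convergence theorems rely on Gurvits' capacity method [18, 19].

## 2. Model definitions

Take a bipartite graph with *rows* $i=1,\dots,N$ and *time nodes* $t=1,\dots,T$, and write $\partial i$, $\partial t$ for the sets of neighbours. Each edge carries an independent pair $(x_{it},y_{it})$ with law $\rho$. All other entries of $X$ and $Y$ vanish. We study the empirical eigenvalue distribution $\mu_F$ of

$$F=\frac1{2d}\left(XY^\top+\omega YX^\top\right),\qquad -1<\omega<1. \tag{1}$$

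Throughout, $x$ and $y$ have mean zero and variance one, $\rho$ has a bounded density, and $\mathbb E e^{\epsilon(|x|+|y|)}<\infty$ for some $\epsilon>0$. In particular $c=\mathbb E[xy]$ satisfies $|c|<1$.

A sequence of graphs with $N\to\infty$ is *tree-like* if $\sum_i|\partial i|^2+\sum_t|\partial t|^2\le CN$ and the ball of each fixed radius around a uniformly chosen row converges in law to that of a random locally finite tree. The Erdős–Rényi graph has $N/T\to q$ and edge probability $d/N$. Its limit is the Poisson tree $\mathbb T_{d,q}$, in which rows have Poisson$(d/q)$ children and time nodes have Poisson$(d)$ children.

We call $\rho$ *reciprocal* if

$$(x^2,xy,y^2)\ \text{ and }\ (y^2,xy,x^2)\ \text{ have the same law.} \tag{2}$$

Put $u=(x+y)/\sqrt{2+2c}$, $v=(x-y)/\sqrt{2-2c}$ and $\xi=(u,v)^\top$. Then $\mathbb E\,\xi\xi^\top=1$ and

$$F_{ij}=\frac1d\sum_t\xi_{it}^\top K\xi_{jt},\qquad K=\begin{pmatrix}\alpha&-\gamma\\ \gamma&-\beta\end{pmatrix}, \tag{3}$$

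where $\alpha=(1+\omega)(1+c)/4$, $\beta=(1+\omega)(1-c)/4$ and $\gamma=(1-\omega)\sqrt{1-c^2}/4$ are positive. The rank of $K$ is one if $\omega=0$ and two otherwise.

Exchanging $x$ and $y$ reverses the sign of $v$. The law of $\xi$ multiplied by a random sign is determined by its moments. Hence $\rho$ is non-reciprocal exactly when, for some $m$,

$$\mathbb E[u^rv^{2m-r}]\ne0\quad\text{for some odd } r. \tag{4}$$

In that case $m$ denotes the least such integer. Since $\mathbb E[uv]=0$, we have $m\ge2$.

## 3. Theoretical derivation of the criterion

We first recall the cavity prediction, allowing for real fields $g_{it}$ on the edges. For $\eta>0$ set

$$F^g_{ij}=\frac1d\sum_te^{g_{it}-g_{jt}}\xi_{it}^\top K\xi_{jt},\qquad \mathcal A=\begin{pmatrix}\eta&\mathrm i(z-F^g)\\ \mathrm i(z-F^g)^\dagger&\eta\end{pmatrix}.$$

On a tree, Schur complements for $\mathcal A^{-1}$ give the cavity equations

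$$\Sigma_{i\to t}^{-1}=M+\frac1d\sum_{t'\in\partial i\setminus t}D_{it'}\Gamma_{t'\to i}D_{it'},\qquad \Lambda_{t\to i}=\frac1d\sum_{j\in\partial t\setminus i}(D_{jt}\Sigma_{j\to t}D_{jt})\otimes\xi_{jt}\xi_{jt}^\top. \tag{5}$$

Here $D_{it}=\mathrm{diag}(e^{g_{it}},e^{-g_{it}})$, $\ \Gamma_{t\to i}=(1\otimes\xi_{it})^\top W(\Lambda_{t\to i})(1\otimes\xi_{it})$, and

$$M=\begin{pmatrix}\eta&\mathrm iz\\ \mathrm i\bar z&\eta\end{pmatrix},\qquad W(\Lambda)=\mathcal K(1+\Lambda\mathcal K)^{-1},\qquad \mathcal K=-\mathrm i\begin{pmatrix}0&K\\K^\top&0\end{pmatrix}.$$

For $g=0$ these are Eqs. (15)–(18) of Ref. [7] in another basis. The block $\Sigma_o$ of $\mathcal A^{-1}$ at the root obeys the first equation with the sum over all neighbours.

On a tree-like sequence with $g=0$, the quantity $(2N)^{-1}\log\det\mathcal A$ converges to a function $L_\eta(z)$ that depends only on the limiting tree (Appendix S1). As $\eta\downarrow0$, it decreases to a function $L(z)$. The cavity prediction, Eq. (21) of Ref. [7], is the distribution

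$$\mu_{\rm cav}=\lim_{\eta\downarrow0}\frac{\mathrm i}{\pi}\partial_{\bar z}\,\mathbb E[\Sigma_o]_{21}=\frac1{2\pi}\Delta L. \tag{6}$$

This is the Brown measure of the limiting operator. It is a probability measure, and $L(z)=\int\log|z-w|\,d\mu_{\rm cav}(w)$ [20].

**Theorem 1.** *Let $\rho$ be non-reciprocal and $0<q<\operatorname{rank}K$. For every $d\ge d_0(\rho,\omega,q)$ there are a tree-like sequence with limit $\mathbb T_{d,q}$, a bounded continuous function $f$ and a constant $\kappa_0>0$ such that*

$$\mathbb P\left(\int f\,d\mu_F\le\int f\,d\mu_{\rm cav}-\kappa_0\right)\to1 .$$

**Theorem 2.** *The measure $\mu_F$ converges weakly in probability to $\mu_{\rm cav}$*

*(a) on every tree-like sequence, if $\rho$ is reciprocal;*

*(b) on Erdős–Rényi graphs with any $d,q>0$, whether or not $\rho$ is reciprocal.*

Thus the Bethe approximation is exact on all tree-like sequences if and only if (2) holds. In the setting of Theorem 1, two sequences with the same local limit have asymptotically different spectra. No modification of the equations that uses only local statistics can therefore describe both.

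We now derive Theorem 1, leaving the main estimate to the appendices.

**The current.** Fix $k,l>0$. A row has type $\sigma=1$ if its degree is $\lfloor kd/q\rfloor$, and type $0$ otherwise. A time node has type $\tau=1$ if its degree is $\lfloor ld\rfloor$, and type $0$ otherwise. Give each edge the field $g_{\sigma\tau}$ determined by the types of its endpoints, so that $g\in\mathbb R^4$. Let $L_\eta(z,g)$ be the corresponding limit of $(2N)^{-1}\log\det\mathcal A$ for $\mathbb T_{d,q}$.

The current through an edge is

$$J=\tfrac12\,\partial_{g_{it}}\log\det\left(1+d^{-1}D_{it}\Sigma_{i\to t}D_{it}\Gamma_{t\to i}\right).$$

Let $\pi_{\sigma\tau}>0$ be the probability that an edge has types $(\sigma,\tau)$, and let $J_{\sigma\tau}$ be the mean of $J$ given these types. Appendix S1 shows that $L_\eta$ is $C^1$ in $g$, with

$$\frac{\partial L_\eta}{\partial g_{\sigma\tau}}=\frac dq\,\pi_{\sigma\tau}J_{\sigma\tau}. \tag{7}$$

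**Proposition 3.** *Under the assumptions of Theorem 1 there are a real $z\ne0$ and $k,l>0$ such that, for all large $d$, all $0<\eta\le e^{-d}$ and all $|g|\le e^{-d}$,*

$$\max_{\sigma,\tau}|J_{\sigma\tau}|>d^{-m-1}.$$

Fix these parameters. By (7) there is $\kappa>0$, independent of $\eta$, with $|\nabla_gL_\eta|\ge2\kappa e^d$ on the ball $|g|\le e^{-d}$. The minimum of $L_\eta(z,g)+\kappa e^d|g|$ over this ball cannot lie in its interior. At the minimizer we therefore have $L_\eta(z,g)\le L_\eta(z,0)-\kappa$. Since $L(z)$ is finite (Appendix S4), we can fix $\eta$ and $g$ with

$$L_\eta(z,g)\le L(z)-\kappa/2. \tag{8}$$

**The graphs.** Start from any tree-like sequence with limit $\mathbb T_{d,q}$, for instance typical Erdős–Rényi graphs. For the graph with $n$ rows, make $n$ copies of the node set, called layers. Replace each edge $(i,t)$ of types $(\sigma,\tau)$ by the edges

$$(i,\ell)\sim(t,\ell+\sigma\tau),\qquad 1\le\ell\le n-\sigma\tau. \tag{9}$$

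An edge therefore changes layer only when both endpoints have type 1. The new graph has $N=n^2$ rows, and we give its edges independent weights.

Away from the first and last layers, balls that are trees lift to isomorphic balls. The new sequence is therefore tree-like with the same limit, including the inherited types.

On this graph the field is a similarity transformation. Put $\bar g=g_{11}-g_{10}-g_{01}+g_{00}$ and $\phi(i,\ell)=g_{\sigma0}-\bar g\ell$. On the edge (9),

$$g_{\sigma\tau}-\phi(i,\ell)=\tau(g_{01}-g_{00})+\bar g(\ell+\sigma\tau),$$

which depends only on the time node. Hence $F^g=e^\phi Fe^{-\phi}$, and $F^g$ has the same eigenvalues as $F$.

**The discrepancy.** Let $f_0(w)=\log\max(|w-z|,r)$ with $r=\eta\kappa/4$. Then $\int f_0\,d\mu_F$ is the average of $N^{-1}\log|\det(F^g-z')|$ over the circle $|z'-z|=r$. Singular values are 1-Lipschitz in $z'$, and $s\mapsto\frac12\log(\eta^2+s^2)$ is $(2\eta)^{-1}$-Lipschitz. With probability tending to one, (8) gives

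$$\int f_0\,d\mu_F\le\frac1{2N}\log\det\mathcal A+\frac r{2\eta}\le L(z)-\frac\kappa4\le\int f_0\,d\mu_{\rm cav}-\frac\kappa4 .$$

Taking $f=\min(f_0,B)$ with $B$ large proves Theorem 1. ∎

## 4. Comparison with numerical results

The simulations of Ref. [7] use bivariate Gaussian weights on Erdős–Rényi graphs. Gaussian weights with unit variances are reciprocal, so both parts of Theorem 2 apply. This confirms the reported agreement in the sense of weak convergence. It also shows that changing only the weights, or only the graph, could not have revealed the failure.

Non-reciprocal weights are common. Any law with $\mathbb Ex^4\ne\mathbb Ey^4$ is an example, such as a Gaussian $x$ paired with an independent uniform $y$. There are examples arbitrarily close to the Gaussian law.

The discrepancy in Theorem 1 does not vanish with $N$, but our lower bound on it is very small when $d$ is large. The threshold $d_0$ is not explicit, so the theorem makes no claim at the value $d=5$ used in Ref. [7]. We have not carried out simulations.

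## 5. Conclusions

Within the class of weights considered here, the equations of Ref. [7] extend to all tree-like graphs exactly when the weights are reciprocal. Otherwise they remain correct on Erdős–Rényi graphs for a global reason, the robust connectivity of the giant component, and they can fail on graphs with identical local statistics.

Two questions remain. One is whether Theorem 1 extends to small $d$ or to $q\ge\operatorname{rank}K$. The other is to identify the limiting spectrum of the layered graphs, if it exists.

---

# Appendices

The appendices contain:

1. The properties of the regularized problem.
2. The solution of the cavity equations at large connectivity.
3. The computation of the mean current, which proves Proposition 3.
4. The proof of Theorem 2.

## S1. The regularized problem

The matrix $(\mathcal A-\eta)/\mathrm i$ is Hermitian, so the following standard fact applies [4, 21, 22]. If finite graphs with Hermitian weights converge locally to a locally finite limit, the limiting operator is almost surely essentially self-adjoint on finitely supported vectors. Resolvent entries near a uniformly chosen root converge in law, jointly with its neighbourhood. The eigenvalue distribution converges to the mean spectral measure at the root.

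With i.i.d. weights, the frequencies of weighted neighbourhoods converge in probability. The bound $\mathbb E\|F^g\|_{\rm HS}^2\le CN$ controls the logarithm at infinity. Hence $(2N)^{-1}\log\det\mathcal A\to L_\eta$ in probability and in mean.

On a finite graph, $\partial_{g_{it}}\log\det\mathcal A=\operatorname{tr}(\mathcal A^{-1}\partial_{g_{it}}\mathcal A)$. This is bounded by $C\eta^{-1}|\xi_{it}|(\sum_j|\xi_{jt}|^2)^{1/2}$, which is uniformly integrable over the edges. On a tree it equals $2J$, by the Schur complement at $i$. Passing to the limit gives (7). Continuity in $g$ follows from strong resolvent convergence.

**Form of the messages.** Write $\operatorname{Re}Z=(Z+Z^\dagger)/2$. The block structure of $\mathcal A$ gives

$$\Sigma=\begin{pmatrix}a&\mathrm ib\\ \mathrm i\bar b&a'\end{pmatrix},\qquad a,a'>0,\qquad\|\Sigma\|\le1/\eta .$$

Since $\mathcal K^\dagger=-\mathcal K$,

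$$\operatorname{Re}W=W(\operatorname{Re}\Lambda)W^\dagger,\qquad\text{and so}\qquad\|W\|\le1/\lambda_{\min}(\operatorname{Re}\Lambda). \tag{S1}$$

The matrix $\Gamma$ has the same form as $\Sigma$, with nonnegative diagonal entries. Absorbing $D_{it}$ into $\Sigma$, we find

$$J=\frac{d^{-1}(a\Gamma_{11}-a'\Gamma_{22})}{\det(1+d^{-1}\Sigma\Gamma)}. \tag{S2}$$

Expanding the denominator shows that it is at least $d^{-1}(a\Gamma_{11}+a'\Gamma_{22})$. Thus $|J|\le1$.

**Rescaling.** For $D=\mathrm{diag}(\lambda,1/\lambda)$ with $\lambda>0$, the matrices $D\Sigma D$ and $(D^{-1}\otimes1)W(D^{-1}\otimes1)$ satisfy (5) with $M$ replaced by $D^{-1}MD^{-1}$. The diagonal entries $\eta_1,\eta_2$ of the new $M$ satisfy $\eta_1\eta_2=\eta^2$, and $J$ is unchanged. We call $\lambda$ the *scale*.

**Reflection.** Let $P_1=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ and $P_3=\mathrm{diag}(1,-1)$. Define

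$$R\xi=P_3\xi,\qquad R\Sigma=P_1\Sigma^\top P_1,\qquad RW=(P_1\otimes P_3)W^\top(P_1\otimes P_3),$$

and let $R$ act on $\Gamma$ as on $\Sigma$, and on $\Lambda$ as on $W$. It exchanges $a$ and $a'$ and fixes $b$. Since $R\mathcal K=\mathcal K$, it commutes with (5) when $g=0$ and $\eta_1=\eta_2$. It reverses the sign of (S2). We call a $2\times2$ matrix *balanced* if its diagonal entries agree.

## S2. The cavity equations at large connectivity

### The limiting equation

As $d\to\infty$, Eqs. (5) formally become

$$M=\Theta(\Sigma):=\Sigma^{-1}-q^{-1}\operatorname{Tr}_2W(\Sigma\otimes1),$$

where $\operatorname{Tr}_2$ is the trace over the second tensor factor. The map $\Theta$ preserves balanced matrices. On them it is a map $(s,b)\mapsto(\eta,z)$, where $s=a=a'$.

**Lemma 4.** *If $q<\operatorname{rank}K$, there is a compact path of balanced matrices $\Sigma_*$, with $s>0$ and $b$ real, along which $(s,b)\mapsto(\eta,z)$ is a local diffeomorphism. The path starts at $s\cdot1$ with $s$ as small as we wish, and has $\eta>0$ except at its endpoint. On its last segment $\eta$ decreases to zero while $z$ is a fixed nonzero real number.*

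*Proof.* Put $b=b_1+\mathrm ib_2$, $\delta=\det\Sigma=aa'+|b|^2$ and $\mathcal D=\det(1+(\Sigma\otimes1)\mathcal K)$. A block determinant computation gives

$$\begin{aligned}\mathcal D&=|\det(1+bK)|^2+aa'\|\operatorname{adj}K+b\det K\|_{\rm HS}^2+(aa'\det K)^2\\&=\big(1+(\alpha-\beta)b_1+\delta\det K\big)^2+(\alpha+\beta)^2(\delta-b_1^2)-4\gamma^2b_2^2 .\end{aligned}$$

In particular $\mathcal D>0$. With respect to the trace pairing, $\Theta$ is the gradient of $\log\delta-q^{-1}\log\mathcal D$. Balanced solutions of $\Theta(\Sigma)=M$ are therefore the critical points of

$$\Phi=-\log\delta+q^{-1}\log\mathcal D+2\eta\sqrt{\delta-|b|^2}-2\operatorname{Re}(\bar zb).$$

The map is a local diffeomorphism wherever this critical point is nondegenerate.

Use coordinates $(\log\delta,b_1,b_2)$ at a point with $b=0$ and $\eta\ge0$. There $\mathcal D=1+\|K\|_{\rm HS}^2\delta+(\det K)^2\delta^2$, so the second derivative of $\Phi$ in $\log\delta$ is positive. At fixed $\delta$, the function $\mathcal D$ is a strictly concave quadratic in $b$, so the Hessian of $\Phi$ in $b$ is negative definite. The full Hessian is therefore invertible.

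On the ray $b=0$, the value $z$ is real and $s\eta=1-q^{-1}\delta\,\partial_\delta\log\mathcal D$. The quantity $\delta\,\partial_\delta\log\mathcal D$ increases from $0$ to $\operatorname{rank}K$. Hence $\eta$ decreases from infinity and vanishes at a finite $s_0$.

Follow this ray almost to $s_0$. Then use the local inverse to move $z$ to a nearby nonzero real value and to lower $\eta$ to zero. By symmetry under complex conjugation, $b$ stays real. ∎

### Stability at finite connectivity

Call a quantity *negligible* if it is $O(d^{-p})$ for every $p$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. All bounds below are uniform along the path and in $|g|\le e^{-d}$. The factors $D_{it}$ then differ negligibly from the identity.

We use the following consequence of Rosenthal's inequality. Consider a sum of i.i.d. terms with bounded moments of all orders, where the number of terms is deterministic or Poisson and has mean of order $d$. Such a sum lies within $d^{2/3}$ of its mean w.o.p.

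Let $\Sigma$ be the message sent to its parent by a row of $\mathbb T_{d,q}$.

**Lemma 5.** *At each point of the path with $\eta>0$, there is a scale in which $\Sigma=\Sigma_*+O(d^{-1/3})$ w.o.p. The scale can be chosen so that $\Sigma$, after being set to zero on an event of negligible probability, is bounded and has a balanced mean.*

*Proof.* Fix a small $\epsilon_0>0$, depending only on the path, and consider the property

$$\mathbb P(\|\Sigma-\Sigma_*\|<\epsilon_0)>1-d^{-2}\quad\text{in some scale.} \tag{S3}$$

We first show that (S3) implies the lemma for large $d$. Work in that scale.

*Step 1: boundedness.* With probability at least $1/2$, all children of a time node send messages within $\epsilon_0$ of $\Sigma_*$, and $d^{-1}\sum\xi\xi^\top$ is close to $1$. Then $\operatorname{Re}\Lambda\ge1/C$ and $\|\Lambda\|\le C$. By (S1), $\operatorname{Re}W\ge\mathcal K\mathcal K^\dagger/C$, and so

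$$\operatorname{Re}\Gamma\ge C^{-1}\operatorname{diag}(|K^\top\xi|^2,|K\xi|^2).$$

All other contributions to $\operatorname{Re}\Sigma^{-1}$ are nonnegative. Summing over the children of a row gives $\operatorname{Re}\Sigma^{-1}\ge1/C_1$, and hence $\|\Sigma\|\le C_1$, w.o.p.

*Step 2: concentration.* Let $\bar\Sigma=\mathbb E[\Sigma;\|\Sigma\|\le C_1]$, which lies within $2\epsilon_0$ of $\Sigma_*$. Applying the law of large numbers to both sums in (5), we find that w.o.p.

$$\Lambda=\bar\Sigma\otimes1+O(d^{-1/3}),\qquad\Sigma^{-1}=M+q^{-1}\operatorname{Tr}_2W(\bar\Sigma\otimes1)+O(d^{-1/3}).$$

Because $\|\Sigma\|\le C_1$, it follows that $\Sigma=\bar\Sigma+O(d^{-1/3})$ w.o.p. and that $\Theta(\bar\Sigma)=M+O(d^{-1/3})$.

Change the scale by a factor $1+O(\epsilon_0)$ so that $\bar\Sigma$ is balanced. Then $\eta_1-\eta_2=O(d^{-1/3})$. Since $\eta_1\eta_2=\eta^2$, both equal $\eta+O(d^{-1/3})$. Thus $\Theta(\bar\Sigma)=\Theta(\Sigma_*)+O(d^{-1/3})$, and Lemma 4 gives $\bar\Sigma=\Sigma_*+O(d^{-1/3})$.

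*Step 3: continuation.* At the start of the path, $\eta$ is large and $\|\Sigma\|\le1/\eta$ surely, so the law of large numbers of Step 2 applies without rescaling. On this ball the map $\Sigma\mapsto(M+q^{-1}\operatorname{Tr}_2W(\Sigma\otimes1))^{-1}$ has Lipschitz constant $O(\eta^{-2})$ and fixes $\Sigma_*$. Hence (S3) holds there.

For fixed $d$ and $g$, the messages are continuous in $(\eta,z)$ while $\eta>0$. Thus (S3) holds on a relatively open part of the path.

That part is also closed within $\{\eta>0\}$. Indeed, Steps 1 and 2 improve (S3) to radius $\epsilon_0/2$ and probability $1-d^{-3}$. The scales involved stay in a compact subset of $(0,\infty)$ while $\eta$ is bounded below, because $a,a'\le1/\eta$ before rescaling. We can therefore pass to the limit along a subsequence. By connectedness, (S3) holds wherever $\eta>0$. ∎

## S3. Computation of the mean current

From now on $\Sigma_*$ and $z$ refer to the endpoint of the path, $M_*=\mathrm izP_1$, and $\eta\le e^{-d}$. We use the scale of Lemma 5.

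On finite graphs the two diagonal blocks of $\mathcal A^{-1}$ have equal traces. Hence $\mathbb E[\eta_1a_o]=\mathbb E[\eta_2a'_o]$, where both variables lie in $[0,1]$. By Lemma 5 and (5), $a_o$ and $a_o'$ are w.o.p. close to the same positive constant. As $\eta_1\eta_2\le e^{-2d}$, both $\eta_1$ and $\eta_2$ are negligible, and so is $M-M_*$.

Given the types $(\sigma,\tau)$ of an edge, its two incoming messages $\Sigma$ and $W$ and its weight $\xi$ are independent. The law of $\Sigma$ depends only on $\sigma$, and that of $W$ only on $\tau$. Put $k_0=l_0=1$, $k_1=k$, $l_1=l$, and

$$\Sigma^{(k)}=\big(M_*+k(\Sigma_*^{-1}-M_*)\big)^{-1},\qquad W^{(l)}=W(l\,\Sigma_*\otimes1).$$

These matrices are fixed by $R$. One more application of the law of large numbers gives, w.o.p.,

$$\Sigma=\Sigma^{(k_\sigma)}+O(d^{-1/3}),\qquad W=W^{(l_\tau)}+O(d^{-1/3}). \tag{S4}$$

Below, messages are set to zero on events of negligible probability so that they are bounded. Since $|J|\le1$, this changes the mean current negligibly.

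### The messages are almost reflection symmetric

For a random matrix $Z$, let $[Z]_r$ be the largest value of $|\mathbb Ef(Z)-\mathbb Ef(RZ)|$ over monomials $f$ of degree $r$ in the real and imaginary parts of its entries. Put $[Z]=\max_{r\le3m}[Z]_r$.

**Lemma 6.** *With or without conditioning on types, $[\Sigma]+[W]=O(d^{1-m})$.*

*Proof.* Let $S=d^{-1}\sum_{j\le\nu}Z_j$, where the $Z_j$ are i.i.d., $\nu$ is independent of them, and $Z_j$ and $\nu/d$ have bounded moments. Expand a moment of $S$ according to which indices coincide. A group of $r$ equal indices contributes a moment of $Z$ of order $r$ and a factor $O(d^{1-r})$. Therefore

$$[S]\le C\sum_{r=1}^{3m}d^{1-r}[Z]_r .$$

Up to negligible errors, $\Lambda$ is such a sum with $Z=\Sigma\otimes\xi\xi^\top$. By the definition of $m$, we have $[Z]_r\le C([\Sigma]_r+\mathbf 1_{r\ge m})$. Also $[\Sigma]_1=0$, because the mean of $\Sigma$ is balanced. Thus $[S]\le C(d^{-1}[\Sigma]+d^{1-m})$.

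The sum lies w.o.p. within $O(d^{-1/3})$ of a point fixed by $R$, and $W(\cdot)$ commutes with $R$. Expand $f(W(\cdot))$ to order $3m$ at that point. The remainder is $O(d^{-m})$, so

$$[W]\le C(d^{-1}[\Sigma]+d^{1-m}).$$

The same argument for the first equation in (5) gives $[\Sigma]\le C([W]+d^{1-m})$. Together these inequalities prove the claim without conditioning. Conditioning on a type changes only the law of $\nu$ in the outermost sum, so the same two estimates then give the conditional claim. ∎

### Expansion of the current

Define $h_n$ by $\det(1-tZ)^{-1}=\sum_nt^nh_n(Z)$, and set

$$J_n(\Sigma,W,\xi)=(-1)^{n-1}(a\Gamma_{11}-a'\Gamma_{22})\,h_{n-1}(\Sigma\Gamma).$$

Equation (S2) gives

$$J=\sum_{n=1}^md^{-n}J_n+O(d^{-m-1}|\xi|^{2m+2}).$$

For small $|\xi|^2/d$ this is Taylor's formula. Otherwise it follows from $|J|\le1$.

Each $J_n$ is a polynomial, odd under $R$ and homogeneous of degree $2n$ in $\xi$. For $2\le n<m$, Lemma 6 and independence give $\mathbb EJ_n=O(d^{1-m})$. For $n=m$ we use (S4). For $n=1$ the expectation factorizes exactly. Writing $w,w'$ for the traces of the two diagonal $2\times2$ blocks of $W$, and bars for conditional means, we obtain

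$$d\,J_{\sigma\tau}=\bar a_\sigma\bar w_\tau-\bar a'_\sigma\bar w'_\tau+d^{1-m}\left(\mathbb EJ_m(\Sigma^{(k_\sigma)},W^{(l_\tau)},\xi)+o(1)\right).$$

Let $a^{(k)},w^{(l)}>0$ be the values of $a,w$ for $\Sigma^{(k)},W^{(l)}$, and define

$$e(k,l)=\frac{\mathbb EJ_m(\Sigma^{(k)},W^{(l)},\xi)}{a^{(k)}w^{(l)}} .$$

If $|J_{\sigma\tau}|\le d^{-m-1}$ for all four pairs of types, then

$$\log\frac{\bar a'_\sigma}{\bar a_\sigma}+\log\frac{\bar w'_\tau}{\bar w_\tau}=d^{1-m}\big(e(k_\sigma,l_\tau)+o(1)\big).$$

Summing with signs $(-1)^{\sigma+\tau}$ cancels the left side exactly. Proposition 3 therefore follows from the next lemma.

**Lemma 7.** *There are $k,l>0$ with $e(k,l)-e(k,1)-e(1,l)+e(1,1)\ne0$.*

*Proof.* For $W=W^{(l)}$ we have $0\le\Gamma_{11},\Gamma_{22}\le w^{(l)}|\xi|^2$. With (S1), this gives

$$|e(k,l)|\le C\big(\|\Sigma^{(k)}\|\,\|W^{(l)}\|\big)^{m-1}\le C(kl)^{1-m}.$$

Suppose the lemma is false. Sending $k$ or $l$ to infinity shows that $e(1,\cdot)=e(\cdot,1)=0$, and then that $e$ vanishes identically.

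Use the eigenbasis $(1,\pm1)/\sqrt2$ of $P_1$, with labels $\pm$. In it, $\Sigma_*=\mathrm{diag}(\zeta,\bar\zeta)$ with $\zeta=s+\mathrm ib$, and

$$\Sigma^{(k)}=\mathrm{diag}(\zeta_k,\bar\zeta_k),\qquad\zeta_k^{-1}=\mathrm iz+k(\zeta^{-1}-\mathrm iz).$$

Since $z\ne0$, the ratio $\bar\zeta_k/\zeta_k$ takes infinitely many values. For fixed $l$, the expression $\mathbb EJ_m(\mathrm{diag}(\zeta_+,\zeta_-),W^{(l)},\xi)$ is a homogeneous polynomial in $(\zeta_+,\zeta_-)$, so it must vanish identically. Evaluating it at $(1,0)$ gives

$$\mathbb E\big[(\Gamma_{+-}+\Gamma_{-+})\,\Gamma_{++}^{m-1}\big]=0, \tag{S5}$$

where we used $\Gamma_{11}-\Gamma_{22}=\Gamma_{+-}+\Gamma_{-+}$.

In this basis $\mathcal K$ splits into two blocks, on the coordinates $(+u,-v)$ and $(+v,-u)$:

$$-\mathrm i\begin{pmatrix}\alpha&\gamma\\ \gamma&\beta\end{pmatrix},\qquad\mathrm i\begin{pmatrix}\beta&\gamma\\ \gamma&\alpha\end{pmatrix}.$$

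The matrix $W^{(l)}$ splits in the same way. Its off-diagonal entries are $-\mathrm i\gamma/\mathcal E$ in the first block and $\mathrm i\gamma/\bar{\mathcal E}$ in the second, where

$$\mathcal E=1+l(\alpha-\beta)b+l^2|\zeta|^2\det K-\mathrm il(\alpha+\beta)s .$$

Let $w_1(l)$ and $w_2(l)$ be the upper left entries of its two blocks. Then

$$\Gamma_{+-}=\Gamma_{-+}=\frac{2l\gamma(\alpha+\beta)s}{|\mathcal E|^2}\,uv,\qquad\Gamma_{++}=w_1u^2+w_2v^2 .$$

The coefficient of $uv$ is nonzero, so (S5) becomes

$$\mathbb E\big[uv\,(w_1u^2+w_2v^2)^{m-1}\big]=0\qquad\text{for all }l>0 .$$

As $l\to0$, we have $w_1/w_2\to-\alpha/\beta<0$. For $l>0$, both $w_1$ and $w_2$ have positive real part by (S1), so their ratio is not a negative number. The continuous function $w_1/w_2$ therefore takes infinitely many values. It follows that $\mathbb E[u^rv^{2m-r}]=0$ for every odd $r$, contradicting (4). ∎

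## S4. Convergence to the cavity prediction

Fix $z\ne0$. Put $H=F-z$, $G=H^{-1}$ and $U_N=N^{-1}\log|\det H|$. For $\phi\in\mathbb R^N$, write $H_\phi=e^\phi He^{-\phi}$ and

$$\Psi_\eta(\phi)=\frac1{2N}\log\det(\eta^2+H_\phi H_\phi^\dagger)=U_N+\frac1{2N}\log\det(1+\eta^2G_\phi G_\phi^\dagger).$$

We take $\eta\le1$. Since $U_N\le\Psi_\eta(0)\to L_\eta(z)$, it suffices to prove that $U_N\ge L(z)-o(1)$ in probability. Indeed, the bound $\mathbb E\|F\|_{\rm HS}^2\le CN$ makes $U_N$ bounded in mean square on compact sets of $z$. Pointwise convergence then gives convergence in $L^1_{\rm loc}$, and applying $\Delta/2\pi$ gives Theorem 2 (see also Ref. [15]).

### Estimates common to both cases

**Minors.** Let $P$ be a nonzero polynomial of degree at most two in $\xi$, and let $\|P\|$ be the largest modulus of its coefficients. By the Remez inequality [23], the part of a centred disc of radius $r\ge1$ where $|P|\le\epsilon\|P\|$ has area at most $C\epsilon^{1/2}r^2$. Taking $r=\epsilon^{-1/8}$ gives $\mathbb P(|P|\le\epsilon\|P\|)\le C\epsilon^{1/4}$. Hence

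$$\mathbb E\,(|P|/\|P\|)^{\pm1/5}\le C. \tag{S6}$$

Every minor of $H$ has degree at most two in each $\xi_{it}$. Setting to zero all weights at a set $S$ of rows turns $\det H$ into $(-z)^{|S|}\det H_{S^cS^c}$. Apply (S6) to these weights one at a time, using $\|P\|\ge|P(0)|$. Jacobi's identity for complementary minors then gives

$$\mathbb E|\det G_{SS}|^{1/5}\le\prod_{i\in S}|z|^{-1/5}C^{|\partial i|}. \tag{S7}$$

Taking $S$ to be all rows shows that $L(z)\ge\log|z|-C>-\infty$.

By (S6) and Jensen's inequality, revealing one weight changes the conditional mean of $\log|P|$ by a martingale increment with a bounded exponential moment. There are at most $CN$ weights. Thus every minor $P$ that is not identically zero satisfies

$$\mathbb E\,e^{\theta(\log|P|-\mathbb E\log|P|)}\le e^{CN\theta^2},\qquad|\theta|\le1/10. \tag{S8}$$

**A good similarity transformation exists.** The next lemma is a weighted form of Gurvits' inequality and follows his proof [18]; see also Ref. [19].

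**Lemma 8.** *For every $N\times N$ matrix $Z$ and every $\epsilon>0$,*

$$\inf_\phi\det(1+Z_\phi Z_\phi^\dagger)\le(1+\epsilon)^N\sum_S\epsilon^{-|S|}|\det Z_{SS}|^2 .$$

*Proof.* The polynomial $p_0(r,r')=\det(\mathrm{diag}(r)+Z\,\mathrm{diag}(r')Z^\dagger)$ is multi-affine with nonnegative coefficients, by Cauchy–Binet. It is *stable*: it does not vanish when all variables lie in the upper half-plane. The left side of the lemma equals $\inf_{r>0}p_0(r,r)/\prod_jr_j$.

Define $p_i$ by applying $(1+\epsilon)\partial_{r_i}+(1+1/\epsilon)\partial_{r_i'}$ to $p_{i-1}$ and setting $r_i=r_i'=0$. This preserves stability, by the theorems of Gauss–Lucas and Hurwitz. The number $p_N$ is the right side of the lemma.

Give the variables of index greater than $i$ positive values. Then $p_{i-1}=c_0+c_1r_i+c_2r_i'+c_3r_ir_i'$ is stable, which forces $c_0c_3\le c_1c_2$. Therefore

$$\inf_{r_i=r_i'>0}\frac{p_{i-1}}{r_i}=c_1+c_2+2\sqrt{c_0c_3}\le(1+\epsilon)c_1+(1+1/\epsilon)c_2=p_i .$$

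Induction on $i$ finishes the proof. ∎

Take $Z=\eta G$ and $\epsilon=\eta$. Bounding the moment of order $1/10$ of the sum by (S7) gives

$$\mathbb E\Big[\inf_\phi\Psi_\eta(\phi)-U_N\Big]\le\frac\eta2+\frac5N\sum_i\log\big(1+\eta^{1/10}|z|^{-1/5}C^{|\partial i|}\big). \tag{S9}$$

By the bound on the degrees, the right side tends to zero with $\eta$, uniformly in $N$.

**Oscillation.** Call a time node $t$ *$Q$-regular* if its ball of radius four has at most $Q$ nodes and $|F_{ij}|\ge1/Q$ for all distinct $i,j\in\partial t$. By local convergence, the expected number of irregular nodes and of their neighbours is an arbitrarily small multiple of $N$ when $Q$ is large. Write $\operatorname{osc}_t\phi=\max_{\partial t}\phi-\min_{\partial t}\phi$. Then

$$\sum_{t\text{ regular}}\operatorname{osc}_t\phi\le QN\big(\Psi_\eta(\phi)+\log(1/\eta)+C\log Q\big). \tag{S10}$$

To see this, split the regular nodes into $Q$ classes, each with mutual distances greater than four. For each node in a class with nonzero oscillation, choose the row index in $\partial t$ where $\phi$ is largest and the column index where it is smallest. The resulting submatrix of $H_\phi$ is diagonal, with entries of modulus at least $e^{\operatorname{osc}_t\phi}/Q$. By Cauchy–Binet, its determinant has modulus at most $\det(1+\eta^{-2}H_\phi H_\phi^\dagger)^{1/2}$.

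**Deletion.** Let $\Psi^V_\eta$ be defined with the rows and columns of $H$ in a set $V$ replaced by zero. Then

$$\Psi_\eta^V(\phi)\le\Psi_\eta(\phi),\qquad\Psi_\eta^V(0)\ge\Psi_\eta(0)-\frac{|V|^{1/2}\|H\|_{\rm HS}}{N\eta}. \tag{S11}$$

Indeed, deleting a row or column $h$ lowers $\log\det(1+\eta^{-2}HH^\dagger)$ by an amount between $0$ and $\log(1+\|h\|^2/\eta^2)\le\|h\|/\eta$.

### Reciprocal weights

Let $F'$ be an independent copy of $F$ on the same graph. Choose $\phi$, as a function of $F'$, so that $\Psi'_{\sqrt\eta}(\phi)$ is within $1/N$ of its infimum and at most $\Psi'_{\sqrt\eta}(0)$. Cauchy–Binet gives

$$\det(1+\eta^2G_\phi G_\phi^\dagger)\le\mathcal Y^2\det(1+\eta G'_\phi G_\phi'^\dagger),\qquad\mathcal Y=\max_{|S|=|S'|}\eta^{|S|/2}\left|\frac{\det G_{SS'}}{\det G'_{SS'}}\right|,$$

where minors that vanish identically are omitted.

Each ratio involves four minors of $H$ and $H'$, whose logarithmic means cancel. By (S8), Hölder's inequality and a sum over $S,S'$,

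$$\mathbb E\mathcal Y^\theta\le(1+\eta^{\theta/4})^{2N}e^{CN\theta^2},\qquad0<\theta\le1/40 .$$

Thus $N^{-1}\mathbb E\log\mathcal Y\le C\theta+2\eta^{\theta/4}/\theta$. Together with (S9), this gives

$$\lim_{\eta\to0}\limsup_{N\to\infty}\mathbb E[\Psi_\eta(\phi)-U_N]=0, \tag{S12}$$

with $\phi$ independent of $F$.

Fix $\eta$ and $\delta>0$. Let $V$ be the set of rows that have degree greater than $B$, or an incident weight with $|\xi|>B$, or a neighbour $t$ with $|\partial t|>B$ or $\operatorname{osc}_t\phi>B$. By (S10) applied to $F'$, we can choose $B$ independent of $N$ with $\mathbb E|V|\le\delta N$.

After $V$ is deleted, the matrices $H_{\pm\phi}$ have bounded norm. So $\Psi_\eta^V(\pm\phi)$ can be approximated uniformly by normalized traces of polynomials in $H_{\pm\phi}H_{\pm\phi}^\dagger$. Each diagonal term of such a trace depends on a ball of fixed radius. If the ball is a tree, changing the signs of individual weights conjugates the matrix there by a diagonal sign matrix, and leaves the term unchanged.

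Exchanging $x$ and $y$ on all edges preserves $V$ and turns $H_\phi$ into $(H_{-\phi})^\top$. By (2), it preserves the law of the weights up to signs. Hence

$$\mathbb E\Psi_\eta^V(\phi)=\mathbb E\Psi_\eta^V(-\phi)+o(1).$$

By Cauchy–Binet, $\Psi^V_\eta$ is the logarithm of a sum of exponentials of linear forms, up to normalization, so it is convex. Using (S11),

$$\mathbb E\Psi_\eta(\phi)\ge\mathbb E\Psi^V_\eta(0)-o(1)\ge\mathbb E\Psi_\eta(0)-C\sqrt\delta/\eta-o(1).$$

As $\delta$ is arbitrary, (S12) also holds with $\phi=0$. The difference $\Psi_\eta(0)-U_N$ is nonnegative, so Markov's inequality proves Theorem 2(a). ∎

### Erdős–Rényi graphs

Let $\mathcal C$ be the largest component. We use the theorems on the size and stability of the giant component [24, Sections 3.1–3.2] in the following form. For each $\delta>0$ there are $\delta'>0$ and $n_0$ such that, with probability tending to one:

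1. All but $\delta N$ nodes outside $\mathcal C$ lie in components with at most $n_0$ nodes.
2. After any $\delta'N$ nodes are deleted, all but $\delta N$ nodes of $\mathcal C$ still lie in one component.

Choose $\phi$ with $\Psi_\eta(\phi)$ within $1/N$ of its infimum and at most $\Psi_\eta(0)$. Adding a constant on a component does not change $H_\phi$. We may therefore assume that zero is an attained median of $\phi$ on each component.

By (S10), we can choose $Q$ and $C'$ so that the following holds with probability at least $1-\delta$. At most $\min(\delta'/3,\delta/n_0)N$ time nodes are irregular, and the total oscillation at regular nodes is at most $C'N$. Take $B\ge C'\max(3/\delta',n_0/\delta)$ and $V=\{i:|\phi_i|>B\}$.

By averaging, some level in $(0,B)$ lies between $\min_{\partial t}\phi$ and $\max_{\partial t}\phi$ for at most $C'N/B$ regular nodes $t$. The same holds for a level in $(-B,0)$. Delete these nodes and the irregular ones.

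No remaining component crosses either level. By property 2 and the choice of median, at most $2\delta N$ rows of $\mathcal C$ belong to $V$. A component with at most $n_0$ nodes meets $V$ only if it contains an irregular node or has total oscillation greater than $B$. Such components contain at most $2\delta N$ rows. With property 1, we get $|V|\le5\delta N$.

It remains to truncate $\phi$. Up to a linear term,

$$2N\Psi_\eta(\phi)=\log\det\sum_ie^{-2\phi_i}Z_i,\qquad Z_i=\eta^2e_ie_i^\top+He_ie_i^\top H^\dagger\ge0 ,$$

where $e_i$ are the coordinate vectors. The mixed second derivatives of this function are nonpositive, so

$$\Psi_\eta(\phi)+\Psi_\eta(\psi)\ge\Psi_\eta(\phi\vee\psi)+\Psi_\eta(\phi\wedge\psi).$$

Let $\phi^B$ be $\phi$ truncated to $[-B,B]$. Applying the inequality with the constants $B$ and $-B$ in turn gives

$$\Psi_\eta(\phi)\ge\Psi_\eta(\phi^B)+\Psi_\eta(\phi\vee B)+\Psi_\eta(\phi\wedge(-B))-2\Psi_\eta(0).$$

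The functions $\phi\vee B$ and $\phi\wedge(-B)$ are constant outside $V$, so (S11) applies to them. The singular values of $G_{\phi^B}$ are at least $e^{-2B}$ times those of $G$. Therefore

$$\Psi_\eta(\phi)\ge\Psi_{\eta e^{-2B}}(0)-\frac{2\sqrt{5\delta}}{\eta}\,\frac{\|H\|_{\rm HS}}{\sqrt N}.$$

The first term on the right converges to $L_{\eta e^{-2B}}(z)\ge L(z)$. Let $N\to\infty$, then $\delta\to0$, and finally $\eta\to0$ using (S9). This gives $U_N\ge L(z)-o(1)$ in probability and proves Theorem 2(b). ∎
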